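# DP-Fuse: The Worst-Case Sample Cost of Combining Privacy with Robustness to Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy and data contamination each raise the sample size needed for estimation, and in the standard examples the two costs add. We determine how far they can compound. Suppose that a target can be estimated in Euclidean or Frobenius norm from $n$ clean records under $(1,\delta)$-differential privacy, and non-privately from $s$ records under $\eta$-Huber contamination or a subclass of it. For $\epsilon\le1$, $\eta\le1/4$ and $\delta\le(\epsilon/8n)^2$, we combine the two estimators into one that is both $(\epsilon,\delta)$-private and robust. It loses a constant factor in error and, in every dimension, uses

$$O\Big(\frac{n\kappa+s\sqrt\kappa\,\log(1/\delta)}{\epsilon}\Big)\ \text{records},\qquad \kappa=1+\frac{\eta n}{\log(1/\delta)}.$$

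Once $\kappa$, $s$ and $1/\eta$ exceed a constant, this bound is optimal up to constants in the worst case over problems. The joint cost can therefore be nearly quadratic in the separate costs. Our quadratic example has exponential dimension, but a gap from $n$ to $n^{3/2}$ already occurs in rank-one multi-label regression with contaminated responses. The results concern sample size, and the combined estimator is not computationally efficient.

## 1 Introduction

Records with many responses are often both sensitive and unreliable. DP-RoLL (Anonymous, 2027) addresses this by privately fitting a low-rank coefficient matrix together with row-sparse mean shifts. Its motivation is that outliers aggravate the utility loss caused by privacy and can cancel the benefit of low-rank structure. Its error bound, however, contains a privacy term and a contamination term that simply add. So do the known optimal rates for Gaussian means, covariances and regression (Liu et al., 2022; Hopkins et al., 2023; Asi et al., 2023).

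This leaves a basic question. *If a problem can be solved privately on clean data, and robustly without privacy, how many records does it take to do both?* The examples suggest that the sum of the two costs suffices. A direct general argument gives only an exponential bound, because a subsample of size $n$ is clean with probability $e^{-\Theta(\eta n)}$.

We show that the worst-case answer is governed by the ratio $\eta n/\log(1/\delta)$. The numerator is the number of outliers among $n$ records. The denominator is the order of the largest group that $(1,\delta)$-privacy protects. Our main *contributions* are as follows, for $\epsilon\le1$, $\eta\le1/4$ and $\delta\le(\epsilon/8n)^2$.

1) **A general combination.** DP-Fuse combines any private estimator with any Huber-robust estimator, at a constant-factor loss in error and a sample cost that does not depend on the dimension (Theorem 3).

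2) **Matching lower bounds.** For Euclidean loss, the cost is optimal up to constants when $\kappa$, $s$ and $1/\eta$ are large enough (Corollary 6). In one problem, $n$ records suffice for privacy and one suffices for robustness, but both together require order $\eta n^2/(\epsilon\log(1/\delta))$. A second problem, a rank-one regression, shows that the effect which motivated DP-RoLL can be unavoidable for every algorithm.

3) **Adaptive replacement.** If the adversary can also remove clean records, the cost can be of order $1/\delta$. It is only $O(n/\epsilon)$ if the private estimator tolerates a sufficiently large multiple of $1+\eta n$ adversarial deletions (Theorem 7).

**Notations.** We write $[n]=\{1,\dots,n\}$, $\ell=\log(1/\delta)$, $\Lambda=\ell+\eta n$ and $\kappa=\Lambda/\ell$. Throughout, $0<\epsilon\le1$ and $\eta\le1/4$. The symbol $C$ denotes a sufficiently large universal constant that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide universal constants. For a dataset $D$, $D_S$ consists of the records indexed by $S$. Differential privacy (DP) refers to replace-one adjacency unless stated otherwise.

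## 2 Related Work

**Robust Estimation under Differential Privacy.** The connection between the two requirements goes back to Dwork & Lei (2009). Liu et al. (2022) obtained additive bounds for several problems through resilience. Hopkins et al. (2023) and Asi et al. (2023) turn robust estimators into private ones at a cost determined by dimension or volume. Such bounds cannot exploit a private estimator that needs far fewer records than the dimension. Georgiev & Hopkins (2022) derive robustness from group privacy, which requires exponentially small failure probabilities to handle many outliers. We assume only constant success probability and inverse-polynomial $\delta$.

**Interaction of the Two Costs.** In the local model, Li et al. (2023) found the costs separable in their examples and reported no problem in which one requirement precludes the other. The costs do interact there when messages are corrupted after privatization (Cheu et al., 2021). Ben-David et al. (2023) constructed classes that are privately learnable but not robustly learnable at all. Our lower bounds hold in the central model, for problems where each requirement alone is cheap. We know of no earlier tight worst-case bound for combining them.

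**General Reductions.** Private realizable classification implies private agnostic classification (Alon et al., 2020). Bun et al. (2023) convert privacy to replicability at a quadratic cost. The closest construction is that of Afzali et al. (2024), who filter and privately select the outputs of a list-globally-stable density estimator. They assume that a fixed good candidate recurs on corrupted samples, whereas we assume only that an estimator is private and works on clean data. Private selection by repetition (Liu & Talwar, 2019) does not suffice here, since it would multiply $\delta$ by $e^{\Theta(\eta n)}$.

**Techniques.** Our sampler builds on the choosing mechanism (Beimel et al., 2013) and on deletion-based scores for monotone statistics (Fang et al., 2022). We apply such scores to the output probabilities of a private algorithm. Our filters use sample-and-aggregate (Nissim et al., 2007) and private averaging (Tsfadia et al., 2022; Ashtiani & Liaw, 2022). The lower bounds use fingerprinting (Bun et al., 2014; Dwork et al., 2015) and the replication idea of Steinke & Ullman (2016).

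## 3 DP-Fuse Framework

A *problem* consists of a model $\mathcal P$, a target $\theta(P)$ in a separable metric space, and for each $P\in\mathcal P$ a class

$$\mathcal Q(P)\subseteq\{(1-\eta)P+\eta H:\ H\text{ a distribution on records}\}.$$

Allowing every $H$ gives *Huber contamination*. For records $(x,y)$, requiring $H$ to preserve the law of $x$ gives *response contamination*, which includes mean shifts on randomly chosen rows. A problem is *Euclidean* if its target lies in some $\mathbb R^d$ with the Euclidean norm. This includes matrices with the Frobenius norm.

An estimator is *$\alpha$-accurate* if it is within $\alpha$ of $\theta(P)$ with probability at least $9/10$. On clean data this is required for i.i.d. records from every $P$. Under contamination it is required for i.i.d. records from every $Q\in\mathcal Q(P)$. We assume:

- **(P)** Some $(1,\delta)$-DP estimator $A$ on $n$ records is $\alpha$-accurate on clean data.
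- **(R)** Some estimator $R$ on $s$ records is $\alpha$-accurate under contamination.

We randomly permute the input of $A$ and round its output to a fixed countable $\alpha$-net. From now on $A$ is symmetric, has countable range and is $2\alpha$-accurate. Set

$$k=\lceil12\Lambda/\epsilon\rceil,\qquad N_1=\lceil C(nk/\ell+k)\rceil.$$

DP-Fuse splits its input into a pool $D$ of $N_1$ records and $T$ blocks of $s$ records.

**Trimmed likelihoods.** For $S\subseteq[N_1]$ of size $n$, let $p_S(\theta)=\Pr[A(D_S)=\theta]$. Define

$$\mu_j(\theta)=\min_{\mathcal T\subseteq[N_1],\,|\mathcal T|\le j}\ \binom{N_1}{n}^{-1}\sum_{S:\,S\cap\mathcal T=\emptyset}p_S(\theta).\tag{1}$$

This is the probability of $\theta$ that survives the $j$ deletions most damaging to $\theta$. The function $\mu_0$ is a probability distribution, and $\mu_j$ decreases in $j$.

**Robust filter.** Let $r_1,\dots,r_T$ be the outputs of $R$ on the blocks. For a general metric, take $T=\lceil C\Lambda/\epsilon\rceil$ and

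$$\varphi(\theta)=\exp\Big(-\frac\epsilon2\big(0.85T-\#\{b:\operatorname{dist}(\theta,r_b)\le3\alpha\}\big)_+\Big).\tag{2}$$

For a Euclidean problem, take $L=\lceil7\Lambda\rceil$ and $T=\lceil C\sqrt{L\ell}/\epsilon\rceil$. Draw $G\in\mathbb R^{L\times d}$ with independent $\mathcal N(0,1/L)$ entries. Compute a private center $\hat z$ of $Gr_1,\dots,Gr_T$ by Lemma A.2 with radius $2\alpha$, and set

$$\varphi(\theta)=\mathbb I\{\|G\theta-\hat z\|_2\le12\alpha\}.\tag{3}$$

**Release.** Output one candidate, or a failure symbol $\perp$, with probability proportional to

$$W(\theta)=\varphi(\theta)\sum_{j=0}^ke^{\epsilon j/2}\mu_j(\theta),\qquad W(\perp)=3/\delta.\tag{4}$$

**Remark 1** (Why the likelihood is trimmed)**.** *Under contamination, accurate candidates may have $\mu_0$-mass $e^{-\Theta(\eta n)}$, far below $\delta$. Conditioning $\mu_0$ on the filter could then select exactly the outputs on which the privacy of $A$ fails. The weights (4) amplify an output only to the extent that its probability does not depend on a few records.*

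## 4 Theoretical Analysis

We first establish privacy and accuracy, then prove matching lower bounds, and finally consider adaptive replacement. All proofs are in Appendix A.

### 4.1 Differential Privacy Guarantees

**Theorem 2.** *With either filter, DP-Fuse is $(\epsilon,\delta)$-DP on all datasets.*

### 4.2 Non-asymptotic Error Analysis

The main step is Lemma A.1. It uses the privacy of $A$ to show that substantial mass survives trimming, even though every output faces its own worst deletion set.

**Theorem 3.** *Assume (P), (R) and $\delta\le(8n)^{-2}$.*

*(a) For a Euclidean problem, DP-Fuse with filter (3) is $100\alpha$-accurate under contamination and uses*

$$N\lesssim\frac{n\kappa+s\ell\sqrt\kappa}{\epsilon}\quad\text{records}.\tag{5}$$

*(b) For any problem, DP-Fuse with filter (2) is $4\alpha$-accurate under contamination and uses $N\lesssim\kappa(n+s\ell)/\epsilon$ records.*

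When $\eta n\lesssim\ell$, both bounds are of order $(n+s\ell)/\epsilon$. Beyond that point, each term of (5) grows with $\kappa$.

### 4.3 Matching Lower Bounds

**Theorem 4.** *Let $K\ge1$, $\eta\le1/20$, $\delta\le(\epsilon/8n)^2$ and $\eta n\ge C\ell$. There is a Euclidean problem with Huber contamination that satisfies (P), and satisfies (R) with $s=1$, for which every $(\epsilon,\delta)$-DP estimator that is $K\alpha$-accurate under contamination needs*

$$N\gtrsim\frac{\eta n^2}{\epsilon\ell}\quad\text{records}.$$

In this problem, the bulk of the data identifies a key. The key tells a private estimator where a few rare records agree exactly. Contamination erases the key without harming non-private estimation.

The second term of (5) is forced by an elementary *multi-label regression model*. The predictor is $x=1$ with known probability $\pi$, and $x=\eta/m$ otherwise. The response $y\in\{0,1\}^m$ satisfies

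$$\mathbb E[y\mid x]=x\beta,\qquad\|y\|_1\le\lceil mx\rceil,\qquad\beta\in[0,1]^m.\tag{6}$$

The labels may be dependent, and the target is $\beta$. Outlying responses are arbitrary in $\{0,1\}^m$.

**Theorem 5.** *For every $K\ge1$ there is a constant $C_K$ with the following property. Let $\delta\le(\epsilon/8n)^2$ and $\min\{\eta n/\ell,\ s,\ 1/\eta\}\ge C_K$. There are $m\le\eta n$, $\pi$ and $\alpha$ such that model (6) with response contamination satisfies (P) and (R), but every $(\epsilon,\delta)$-DP estimator that is $K\alpha$-accurate under contamination needs*

$$N\ge\frac{s\sqrt{\eta n\ell}}{C_K\,\epsilon}\quad\text{records}.$$

The two group means in (6) form a rank-one matrix. On clean data, this structure lets a private estimator learn $\beta$ from the majority group, whose records have low sensitivity. Contamination removes that benefit. For example, take $\epsilon=1$, $s=n$, $\delta=n^{-3}$ and a small fixed $\eta$. Then $n$ records suffice for either requirement, while both together need at least order $n^{3/2}\sqrt{\log n}$.

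Let $N^\star$ be the least $N$ such that every Euclidean problem satisfying (P) and (R) has an $(\epsilon,\delta)$-DP estimator on $N$ records that is $100\alpha$-accurate under contamination. Theorem 3(a), together with Theorems 4 and 5 for $K=100$, determines its order.

**Corollary 6.** *If $\delta\le(\epsilon/8n)^2$ and $\min\{\eta n/\ell,\ s,\ 1/\eta\}\ge C$, then*

$$N^\star\asymp\frac1\epsilon\left(\frac{\eta n^2}{\log(1/\delta)}+s\sqrt{\eta n\log(1/\delta)}\right).$$

### 4.4 Adaptive Replacement

Under *$\eta$-replacement*, an adversary sees $N$ i.i.d. clean records and replaces at most $\eta N$ of them.

Consider an estimator $A$ on multisets of at most $n$ records, and let $0<\gamma<1$. Call a multiset of size $n$ *certified for $\vartheta$* if every sub-multiset $S$ of size at least $(1-\gamma)n$ has $\Pr[\operatorname{dist}(A(S),\vartheta)\le\alpha]\ge0.99$. Say that $A$ *tolerates $\gamma n$ deletions* if, for every $P$, a sample from $P^n$ is certified for $\theta(P)$ with probability at least $0.99$.

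**Theorem 7.** *(a) Under the hypotheses of Theorem 4, some Euclidean problem satisfies (P) and has a non-private $\alpha$-accurate estimator under $\eta$-replacement at every sample size. Yet every $(\epsilon,\delta)$-DP estimator that is $K\alpha$-accurate under $\eta$-replacement needs $N>1/(2\delta)$.*

*(b) In any problem, suppose that $A$ is $(1,\delta)$-DP under adding or removing a record and tolerates $\gamma n\ge C(1+\eta n)$ deletions. Then some $(\epsilon,\delta)$-DP estimator on $\lceil60n/\epsilon\rceil$ records is $3\alpha$-accurate under $\eta$-replacement.*

Part (b) is a private counterpart of the principle that resilience to deletions implies robustness (Steinhardt et al., 2018; Ben-David et al., 2023).

## 5 Conclusion

Privacy and Huber contamination can compound, and Corollary 6 gives the worst-case cost for Euclidean loss up to constants. Three limitations remain. DP-Fuse evaluates the output law of $A$ on all subsamples and is not efficient. Our example for unrestricted Huber contamination has exponential dimension. Finally, we have not shown that the dependence on $s$ in Theorem 3(b) is optimal for general metrics.

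## A Technical Details

### A.1 Preliminaries

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$. We use composition, the Laplace, Gaussian and exponential mechanisms, and the following standard facts.

- **Group privacy** (Vadhan, 2017). If $D$ and $D'$ differ in at most $j$ records, then $\Pr[\mathcal M(D)\in E]\le e^{\epsilon j}(\Pr[\mathcal M(D')\in E]+\delta/\epsilon)$.
- **Stable histogram** (Vadhan, 2017). Suppose that each record contributes at most one value. There is a $(1/2,\delta)$-DP algorithm which, if at least $C\ell$ values are contributed and all are equal, returns that value with probability at least $0.99$.
- **Subsampling** (Balle et al., 2018). Running an $(\epsilon_0,\delta)$-DP algorithm on a uniformly random fraction $q$ of the records is $(q(e^{\epsilon_0}-1),\delta)$-DP.
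- **Gaussian projection.** For fixed $v\ne0$, the chi-square Chernoff bounds give
$$\Pr[\|Gv\|_2>2\|v\|_2]\le e^{-L/2},\qquad\Pr[\|Gv\|_2\le\|v\|_2/5]\le e^{-L}.\tag{7}$$

### A.2 Proof of Theorem 2

Suppose first that pool record $i$ changes. Condition on $\varphi$, and use primes for the changed dataset. The sums in (1) that avoid $\mathcal T\cup\{i\}$ agree on the two datasets, so $\mu'_{j+1}\le\mu_j$. Since $\sum_\theta\mu'_0(\theta)=1$ and $\varphi\le1$, every set $E$ of outputs satisfies

$$W'(E)\le e^{\epsilon/2}W(E)+1.$$

The same holds with the datasets exchanged. The total weights $Z,Z'$ are finite and at least $3/\delta$, so $Z/Z'\le e^{\epsilon/2}+\delta/3$. Therefore

$$\frac{W'(E)}{Z'}\le e^{\epsilon/2}\Big(e^{\epsilon/2}+\frac\delta3\Big)\frac{W(E)}Z+\frac\delta3\le e^\epsilon\frac{W(E)}Z+\delta.$$

Suppose next that a block record changes. Given the coins of $R$, at most one $r_b$ changes. With filter (2), every weight changes by a factor of at most $e^{\epsilon/2}$, so every probability changes by a factor of at most $e^\epsilon$. With filter (3), given $G$ and the pool, the output is a post-processing of $\hat z$, which is private by Lemma A.2. □

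### A.3 Proof of Theorem 3

Write $\theta^*=\theta(P)$, and let $\mathcal G$ be the set of candidates within $2\alpha$ of $\theta^*$. Note that $\Lambda\ge\ell\ge\log64$ and $N_1\ge Cn$.

**Step 1: accurate candidates survive trimming.** Realize each pool record as a draw from $P$ or from $H$. Let $I$ index the draws from $P$, and put $M=|I|$ and $J=N_1-M$. By Chebyshev's inequality, with probability at least $0.99$,

$$J\le\eta N_1+10\sqrt{\eta N_1}\le1.25\,\eta N_1+100\le N_1/3.$$

On this event, using $1-x\ge e^{-2x}$ for $0\le x\le1/2$,

$$\binom Mn\Big/\binom{N_1}n\ge\Big(1-\frac J{N_1-n}\Big)^n\ge e^{-2.4nJ/N_1}\ge e^{-3\eta n-1}.$$

Given $I$, the average $U=\binom Mn^{-1}\sum_{S\subseteq I}p_S(\mathcal G)$ is a U-statistic of order $n$ with kernel in $[0,1]$. Its mean is at least $0.9$ and its variance is at most $n/M$. Hence $U\ge1/2$ with probability at least $0.99$.

The choice of $N_1$ ensures $M\ge2(n+k)$ and $2enk/M\le\ell/2$. Also $2n\delta\le\sqrt\delta/4$. Lemma A.1 now gives

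$$\sum_{\theta\in\mathcal G}\mu_k(\theta)\ge e^{-3\eta n-1}\Big(\frac{\sqrt\delta}2-\frac{\sqrt\delta}4\Big)\ge e^{-3\Lambda}.\tag{8}$$

**Step 2: the filter suppresses inaccurate candidates.** Let $\mathcal B$ be the set of candidates farther than $100\alpha$ from $\theta^*$ in case (a), or farther than $4\alpha$ in case (b). We claim that, given the pool, with probability at least $0.97$,

$$\sum_{\mathcal G}\varphi\mu_k\ge\frac12\sum_{\mathcal G}\mu_k,\qquad\sum_{\mathcal B}\varphi\mu_0\le e^{-5\Lambda}.\tag{9}$$

With probability at least $0.99$, at least $0.85T$ of the $r_b$ are within $\alpha$ of $\theta^*$. Condition on such values. In case (b), $\varphi=1$ on $\mathcal G$ and $\varphi\le e^{-0.35\epsilon T}\le e^{-5\Lambda}$ on $\mathcal B$, which proves (9).

In case (a), $G$ is independent of the pool and of the $r_b$. By (7) and Markov's inequality, the following all hold except with probability $20e^{-L/2}+2e^{-L/2}+e^{5\Lambda-L}<0.01$:

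1. At least $0.8T$ of the points $Gr_b$ are within $2\alpha$ of $G\theta^*$.
2. At least half of the $\mu_k$-mass of $\mathcal G$ has $\|G(\theta-\theta^*)\|_2\le4\alpha$.
3. The $\mu_0$-mass of $\{\theta\in\mathcal B:\|G(\theta-\theta^*)\|_2\le20\alpha\}$ is at most $e^{-5\Lambda}$.

By item 1 and Lemma A.2, $\|\hat z-G\theta^*\|_2\le8\alpha$ with probability at least $0.99$. Items 2 and 3 then give (9).

**Step 3: the release.** Put $\Gamma=\sum_{j=0}^ke^{\epsilon j/2}\ge e^{6\Lambda}$. Since $\mu_k\le\mu_j\le\mu_0$, equations (8) and (9) imply

$$W(\mathcal G)\ge\tfrac12\Gamma e^{-3\Lambda},\qquad W(\mathcal B)\le\Gamma e^{-5\Lambda},\qquad W(\perp)\le3\Gamma e^{-5\Lambda}.$$

The output thus lies in $\mathcal B\cup\{\perp\}$ with conditional probability at most $8e^{-2\Lambda}<0.01$. The total failure probability is below $0.1$.

Finally, $N=N_1+sT$, where $nk/\ell\asymp n\kappa/\epsilon$ and $k\lesssim(n+\ell)/\epsilon$. We have $T\asymp\ell\sqrt\kappa/\epsilon$ in case (a) and $T\asymp\ell\kappa/\epsilon$ in case (b). □

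### A.4 Proof of Theorem 4

**The problem.** Let $C_1$ be a large constant, and take the constant in the theorem to be at least $100C_1$. Set

$$p=\lceil1/\delta\rceil,\qquad t=\Big\lfloor\frac{\eta n}{10\log p}\Big\rfloor\asymp\frac{\eta n}\ell,\qquad\pi=\frac{C_1\ell}n\le\frac\eta{100}.$$

The set of *keys* is $\mathcal K=[p]^t$. The dimension $d$ is chosen below, and $\alpha=2\sqrt d$. A distribution in the model is specified by the target $\theta\in\mathbb R^d$, a key $h$, and vectors $(g_a)_{a\in\mathcal K}$ with $\|g_h-\theta\|_2\le\alpha$. A record has three independent parts:

- a response $y\sim\mathcal N(\theta,I_d)$;
- a *blacklist*, which contains each key $a\ne h$ independently with probability $\eta$ and never contains $h$;
- a *table*, which is a partial map from $\mathcal K$ to $\mathbb R^d$. It is empty with probability $1-\pi$. For each $j\in[t]$, with probability $\pi/t$ the record has *type* $j$, and its table maps $a$ to $g_a$ for exactly the keys with $a_j=h_j$.

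**Each requirement alone.** The response of one record is $\alpha$-accurate under Huber contamination when $d$ is large, since $\eta\le1/20$. This gives (R).

For (P), let $c(a)$ count the records that blacklist $a$. Sample $\hat h$ with probability proportional to $e^{-c(a)/4}$, which is $1/2$-DP. On clean data $c(h)=0$, so

$$\Pr[\hat h\ne h]\le\sum_{a\ne h}\mathbb Ee^{-c(a)/4}\le p^te^{-\eta n/5}\le e^{-\eta n/10}.$$

Then apply the stable histogram to the table entries at $\hat h$. Every nonempty table maps $h$ to $g_h$, and their number is binomial with mean $C_1\ell$. The procedure is $(1,\delta)$-DP and returns $g_h$ with probability at least $0.9$.

**Contamination and prior.** Let $H$ equal $P$, except that the blacklist always contains $h$. Under $(1-\eta)P+\eta H$, every key is blacklisted independently with probability $\eta$. The blacklists are therefore independent of $h$.

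Draw $h$ uniformly and $\theta\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma=10K$. Set $g_a=\theta+\xi_a$ for $a\in\mathcal K$ and $y_i=\theta+\xi_i$ for $i\in[N]$, with independent standard Gaussian vectors $\xi$. Write $\mathcal A=\mathcal K\sqcup[N]$.

Suppose that $\hat\theta$ is $(\epsilon,\delta)$-DP and $K\alpha$-accurate with $N\le t\ell/(8\epsilon\pi)$. Then $N\le n^2/(8\epsilon)$, so $N\delta\le1/512$. We choose $d$ large enough that the estimates below hold for every $N\le1/\delta$.

**An accurate output correlates with some $\xi_a$.** Let $u=\hat\theta/\|\hat\theta\|_2$, or a fixed unit vector if $\hat\theta=0$. With probability tending to one as $d\to\infty$, the drawn parameter belongs to the model and $\|\theta\|_2\ge8K\sqrt d$. Accuracy then implies

$$\langle u,\theta\rangle\ge\|\theta\|_2-2\|\hat\theta-\theta\|_2\ge4\sqrt d.$$

The Gaussian vector $V=\sum_{a\in\mathcal A}\xi_a-\theta/\sigma^2$ is uncorrelated with every $\theta+\xi_a$. It is therefore independent of the data and of $u$, so $\langle u,V\rangle\sim\mathcal N(0,|\mathcal A|+\sigma^{-2})$. This variance does not depend on $d$, and

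$$\sum_{a\in\mathcal A}\langle u,\xi_a\rangle=\langle u,\theta\rangle/\sigma^2+\langle u,V\rangle.$$

Let $a^*$ maximize $\langle u,\xi_a\rangle$, with ties broken in a fixed order. For large $d$ we obtain

$$\Pr[\langle u,\xi_{a^*}\rangle\ge d^{1/4}]\ge0.8.\tag{10}$$

We may also assume that $\Pr[\mathcal N(0,1)\ge d^{1/4}]\le\delta/|\mathcal A|$.

**A private output does not.** We split the event in (10) into three cases.

*Case 1: $a^*\in[N]$.* If record $i$ is replaced by a fixed record, the output becomes independent of $\xi_i$. Privacy and a union bound over $i$ show that this case has probability at most $e\delta+N\delta$.

*Case 2: $a^*$ is a key that differs from $h$ in every coordinate.* Such a key $a$ appears in no table. Given $h$, the output is independent of $\xi_a$. This case has probability at most $\delta$.

*Case 3: $a^*$ is a key with $a^*_j=h_j$ for some $j$.* Fix $j$, and replace all records of type $j$ by a fixed record. Given the types, the modified data and all the $\xi$'s are jointly independent of $h_j$. The maximizer computed from the modified output thus matches $h_j$ with probability at most $1/p\le\delta$. Apply Lemma A.3 with $\nu=N\pi/t$ and sum over $j$. This case has probability at most $2t\delta^{3/4}/\epsilon\le\delta^{1/4}/4$.

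The three bounds sum to less than $0.8$, contradicting (10). Hence $N>t\ell/(8\epsilon\pi)\asymp\eta n^2/(\epsilon\ell)$. □

### A.5 Proof of Theorem 5

Set

$$\alpha_0=\frac1{100K},\qquad m=\Big\lfloor\frac{\alpha_0^2\eta n}{40}\Big\rfloor,\qquad\pi=\frac{20}{\alpha_0^2s},\qquad\alpha=\alpha_0\sqrt m,\qquad t=\Big\lfloor\frac{\sqrt{m/\ell}}{50}\Big\rfloor.$$

For large $C_K$ we have $\pi\le1/2$, $\eta\le\alpha_0/5$ and $t\ge2500$. Write $x_0=\eta/m$.

**Each requirement alone.** For (P), sum the responses with $x_i=x_0$ and $\|y_i\|_1\le1$. Add independent Laplace noise of scale $2$ to each coordinate, and divide by $\omega=n(1-\pi)x_0\ge20/\alpha_0^2$. This estimator is $1$-DP. On clean data it is unbiased, with coordinate variance at most $1/\omega+8/\omega^2\le\alpha_0^2/10$.

For (R), use $(s\pi)^{-1}\sum_{i:x_i=1}y_i$. Under response contamination, each coordinate has mean squared error at most $\eta^2+1/(s\pi)\le\alpha_0^2/10$. Markov's inequality gives $\alpha$-accuracy in both cases.

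**Contamination and prior.** Draw $q$ uniformly from $[0,1]^m$. Given $q$, draw $c_1,\dots,c_t\in\{0,1\}^m$ with independent entries $c_{uj}\sim\mathrm{Bernoulli}(q_j)$. Put $\beta=t^{-1}\sum_uc_u$.

A clean record with $x=1$ has a uniform type $u\in[t]$ and response $c_u$. A clean record with $x=x_0$ has the $j$-th unit vector $e_j$ as its response with probability $x_0\beta_j$, and has response $0$ otherwise. This law satisfies (6).

Outliers with $x=1$ follow the clean law. Outliers with $x=x_0$ have response $e_j$ with probability $(1-\eta)(1-\beta_j)/m$, and $0$ otherwise. In the mixture, $\Pr[y=e_j\mid x=x_0]=(1-\eta)x_0$. The records with $x=x_0$ are thus independent of $q$ and of all the $c_u$.

**An accurate output correlates with the $c_u$.** Let $\hat\beta$ be $K\alpha$-accurate. By projection we may assume $\hat\beta\in[0,1]^m$. Then

$$\mathbb E\|\hat\beta-q\|_1\le m\big(0.01+0.1+1/(2\sqrt t)\big)\le0.12m.$$

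Define $Z_u=\langle\hat\beta-q,c_u-q\rangle$ and $f_j(q)=\mathbb E[\hat\beta_j\mid q]$. The output depends on $q$ only through the $c_u$. Differentiating their likelihood gives

$$q_j(1-q_j)\,\partial_jf_j(q)=\mathbb E\Big[(\hat\beta_j-q_j)\sum_u(c_{uj}-q_j)\ \Big|\ q\Big].$$

Integrating by parts and using $\mathbb E[(2q_j-1)q_j]=1/6$, we obtain

$$\sum_u\mathbb EZ_u=\sum_j\mathbb E[(2q_j-1)\hat\beta_j]\ge\frac m6-0.12m>\frac m{25}.\tag{11}$$

**A private output does not.** Suppose that $\hat\beta$ is $(\epsilon,\delta)$-DP and $N\le t\ell/(8\epsilon\pi)$. Replace all records of type $u$ by a fixed record. Given $q$ and the types, the modified output is independent of $c_u$. By Hoeffding's inequality, its score $Z_u$ exceeds $\sqrt{m\ell/2}$ with probability at most $\delta$.

Lemma A.3 with $\nu=N\pi/t$ bounds the same probability for the actual output by $2\delta^{3/4}/\epsilon$. Since $Z_u\le m$ and $t\le n/50$,

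$$\sum_u\mathbb EZ_u\le t\sqrt{m\ell/2}+\frac{2tm\delta^{3/4}}\epsilon\le\frac m{70}+\frac m{200}.$$

This contradicts (11). Hence $N>t\ell/(8\epsilon\pi)$, which is at least $s\sqrt{\eta n\ell}/(C_K\epsilon)$. □

### A.6 Proof of Theorem 7

**Part (a).** Use the problem and prior of Appendix A.4. The response of a uniformly chosen record is $\alpha$-accurate under replacement. Since $\pi\le\eta/100$, Markov's inequality shows that the adversary can empty every table with probability at least $0.99$. An accurate estimator therefore succeeds on table-free data with probability at least $0.89$.

For $N\le1/\delta$ and large $d$, the proof of (10) applies to these data. Case 2 now covers every key, so $0.8\le(e+1)\delta+N\delta$. This forces $N>1/(2\delta)$.

**Part (b).** Sample $3n$ records without replacement, and split them at random into a pool $D$ of size $2n$ and a validation set $V$ of size $n$. For $S\subseteq[2n]$ with $|S|\le n$, let $f(S)$ be the least number of replacements in $V$ after which $V$ and some size-$n$ multiset containing $D_S$ are certified for a common point. Put $f(S)=\infty$ if this is impossible. Then $f$ is nondecreasing in $S$, and $f(\emptyset)\le n$.

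Choose $S$ with probability proportional to $w(S)=2^{|S|}e^{-f(S)}$, and release $A(D_S)$.

*Privacy.* Fix the subsample. Changing a record of $V$ changes each finite $f(S)$ by at most one, and hence each probability by a factor of at most $e^2$.

For a pool record $i$, let $\nu_0$ be the output law conditional on $i\notin S$. It does not depend on record $i$. Since $w(S\cup\{i\})\le2w(S)$, the privacy of $A$ shows that the output law $\nu$ satisfies

$$\nu_0(E)/3\le\nu(E)\le(1+2e)\nu_0(E)+\delta$$

for every value of record $i$. As $3(1+2e)<e^3$, the procedure is $(3,\delta)$-DP on the subsample. Subsampling from $\lceil60n/\epsilon\rceil$ records makes it $(\epsilon,\delta)$-DP.

*Accuracy.* The original values of the sampled records are i.i.d. from $P$. By Markov's inequality, the following hold together with probability at least $0.96$:

- The number $J$ of corrupted sampled records is at most $300\eta n$.
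- The original validation set $V^\circ$ is certified for $\theta(P)$.
- At least half of the $n$-subsets of the original pool are certified for $\theta(P)$.

Removing the corrupted indices from a certified $n$-subset gives a set $S$ with $|S|\ge n-J$ and $f(S)\le J$. Each $S$ arises at most $2^J$ times. With $w^*=2^n\binom{2n}n$, the total weight is therefore at least $w^*(4e)^{-J}/2$.

The numbers $2^j\binom{2n}j$ at least double at each step up to $j=n$. Sets with $|S|<(1-\gamma)n$ or $f(S)>\gamma n/2$ thus have total weight at most $4w^*e^{-\gamma n/2}$. Since $\gamma n\ge C(1+\eta n)$, such a set is chosen with probability at most $0.01$.

For any other $S$, let $\vartheta$ and the modified validation set $V'$ witness $f(S)$. The multisets $V'$ and $V^\circ$ share at least $n-\gamma n/2-J\ge(1-\gamma)n$ records. Running $A$ on the shared records shows that $\operatorname{dist}(\vartheta,\theta(P))\le2\alpha$. Finally, $A(D_S)$ is within $\alpha$ of $\vartheta$ with probability at least $0.99$. □

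### A.7 Technical Lemmas

**Lemma A.1** (Survival under output-dependent deletions)**.** *Let $A$ be symmetric and $(1,\delta)$-DP with countable range. Let $I\subseteq[N_1]$ have size $M\ge2(n+k)$, and put $\lambda=2enk/M$. For any dataset and any set $\mathcal G$ of outputs, let $U=\binom Mn^{-1}\sum_{S\subseteq I}p_S(\mathcal G)$. Then*

$$\sum_{\theta\in\mathcal G}\mu_k(\theta)\ge\frac{\binom Mn}{\binom{N_1}n}\big(e^{-\lambda}U-2n\delta\big).$$

*Proof.* Let $\mathcal T_\theta$ attain the minimum in (1) for $j=k$. For $u\ge0$, define

$$\psi_u=\binom Mn^{-1}\sum_{\theta\in\mathcal G}\ \sum_{S\subseteq I:\ |S\cap\mathcal T_\theta|=u}p_S(\theta).$$

Then $\sum_u\psi_u=U$, and it suffices to prove that $\psi_0\ge e^{-\lambda}U-2n\delta$.

For $i\in S$ and $j\in I\setminus S$, write $S'=(S\setminus\{i\})\cup\{j\}$ and $\zeta(\theta,S,i,j)=(p_S(\theta)-e\,p_{S'}(\theta))_+$. Privacy gives $\sum_\theta\zeta(\theta,S,i,j)\le\delta$ for each fixed $(S,i,j)$.

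Fix $u\ge1$. Sum the inequality $p_S(\theta)\le e\,p_{S'}(\theta)+\zeta(\theta,S,i,j)$ over all tuples with

$$\theta\in\mathcal G,\qquad S\subseteq I,\qquad|S\cap\mathcal T_\theta|=u,\qquad i\in S\cap\mathcal T_\theta,\qquad j\in I\setminus(S\cup\mathcal T_\theta).$$

Each pair $(\theta,S)$ appears at least $u(M-n-k)\ge uM/2$ times. Each pair $(\theta,S')$ has $|S'\cap\mathcal T_\theta|=u-1$. It appears at most $nk$ times, because $j\in S'$ and $i\in\mathcal T_\theta$. Hence

$$u\psi_u\le\lambda\psi_{u-1}+b_u,$$

where $b_u$ is $\frac2M\binom Mn^{-1}$ times the sum of the corresponding $\zeta$'s. Each tuple belongs to at most one $u$, and there are at most $\binom MnnM$ triples $(S,i,j)$. Thus $\sum_ub_u\le2n\delta$. Induction gives

$$\psi_u\le\frac{\lambda^u}{u!}\psi_0+\sum_{v=1}^u\frac{\lambda^{u-v}}{(u-v)!}\,b_v.$$

Summing over $u$ yields $U\le e^\lambda(\psi_0+2n\delta)$. □

The next lemma is a version of the private averaging procedures of Tsfadia et al. (2022) and Ashtiani & Liaw (2022).

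**Lemma A.2.** *Let $L\ge\ell\ge1$, $\rho>0$ and $T\ge C\sqrt{L\ell}/\epsilon$. There is an $(\epsilon,\delta)$-DP algorithm on $z_1,\dots,z_T\in\mathbb R^L$ with the following property. If at least $0.8T$ of the points are within $\rho$ of some $z^*$, its output is within $4\rho$ of $z^*$ with probability at least $0.99$.*

*Proof.* Let $f_b$ be the fraction of points within $2\rho$ of $z_b$. Put $w_b=(f_b-0.6)_+$ and $w=\sum_bw_b$. If $w=0$ or $w+\mathrm{Lap}(4/\epsilon)\le T/10$, output $0$. Otherwise output $\bar z=\sum_bw_bz_b/w$ plus $\mathcal N(0,\sigma^2I_L)$ noise, where $\sigma=C'\rho\sqrt\ell/(\epsilon T)$ for a large constant $C'$.

Changing one point changes the measure that gives weight $w_b$ to $z_b$ by at most $2$ in $\ell_1$ norm. If either input has $w<T/20$, both pass the test with probability at most $\delta$, and privacy follows.

Otherwise, any two points of positive weight, from either input, are within $2\rho$ of a common unchanged point. They are therefore within $4\rho$ of each other. The normalized measures differ by at most $4/w$ in $\ell_1$ norm, so $\bar z$ moves by at most $8\rho/w\le160\rho/T$. Composing the $\epsilon/2$-DP test with the $(\epsilon/2,\delta)$-DP Gaussian mechanism gives privacy.

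Under the accuracy hypothesis, $w\ge0.16T$, so the test passes with probability at least $0.995$. Every point of positive weight is within $3\rho$ of $z^*$. For large $C$, the noise has norm at most $\rho$ with probability at least $0.995$. □

**Lemma A.3.** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP. Let a random variable $\Omega$ determine a dataset $D$ and an index set $\mathcal J$ whose size is binomial with mean $\nu\le\ell/(8\epsilon)$. Obtain $D^\circ$ by replacing the records in $\mathcal J$ with a fixed record. If an event $E$ satisfies $\Pr[(\Omega,\mathcal M(D^\circ))\in E\mid\mathcal J]\le\delta$, then*

$$\Pr[(\Omega,\mathcal M(D))\in E]\le2\delta^{3/4}/\epsilon.$$

*Proof.* Apply group privacy given $\Omega$, and average first conditionally on $\mathcal J$. The probability is at most

$$(\delta+\delta/\epsilon)\,\mathbb Ee^{\epsilon|\mathcal J|}\le(2\delta/\epsilon)\,e^{2\epsilon\nu}\le2\delta^{3/4}/\epsilon.\qquad\square$$
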